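# Mean-field backward-forward SDEs and nonzero-sum stochastic differential games: the filtrations on which existence always holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a filtration carrying a Brownian motion, we prove that the following properties are equivalent.

(a) Every mean-field backward-forward SDE whose random coefficients are bounded, Lipschitz and independent of $Z$ has a solution, on every horizon.

(b) Every mean-field linear-quadratic game with bounded random coefficients, nonnegative weights, controls in the drift and compact convex control sets has an open-loop Nash equilibrium, on every horizon.

(c) The filtration is *martingale-saturated*: each bounded finite-dimensional martingale of an extension can be reproduced in law, jointly with any given random variable, without extending the filtration.

No monotonicity, nondegeneracy, smallness or commutation condition is imposed. Every such filtration has an extension with these properties, and no countably generated one has them. The necessity of (c) comes from a universality theorem: any martingale with values in a unit cube can be prescribed, in law, as part of every equilibrium of a two-player game of type (b).

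## 1. Introduction

This paper concerns the mean-field backward-forward stochastic differential equation (MF-BFSDE)

$$
\begin{cases}
X_t=x+\int_0^t f(s,X_s,Y_s,\mathbb P_{(X_s,Y_s)})\,ds+\int_0^t\sigma(s,X_s,Y_s,\mathbb P_{(X_s,Y_s)})\,dW_s,\\[2mm]
Y_t=\mathbb E\Big[g(X_T,\mathbb P_{X_T})-\int_t^T h(s,X_s,Y_s,\mathbb P_{(X_s,Y_s)})\,ds\,\Big|\,\mathcal F_t\Big],\qquad t\le T,
\end{cases}\tag{1.1}
$$

with random coefficients. In the filtration of $W$, this is the system of Chen, Djehiche and Hamadène [CDH] with coefficients that do not depend on $Z$. In a larger filtration, the martingale part of $Y$ need not be an integral with respect to $W$.

Existence on an arbitrary horizon usually comes from one of two assumptions. Carmona and Delarue [CD] treat deterministic coefficients with a uniformly elliptic $\sigma$. In [CDH], ellipticity is replaced by monotonicity and a small Lipschitz constant in the measure. Other monotonicity conditions appear in [BYZ] and, with jumps, in [FG].

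Linear-quadratic games are in a similar position. The equilibria of [CDH], which builds on [H], require commutation relations between the matrices of the game and a small mean-field interaction. An example in [CDH] shows that an equilibrium can otherwise fail to exist. That example uses unbounded controls. For deterministic convex games with linear dynamics, bounded controls are enough for existence [V].

It is therefore natural to ask whether boundedness can replace all these structural assumptions. We show that this is a property of the filtration, and we identify the property exactly. All bounded Lipschitz systems (1.1) are solvable if and only if the filtration is martingale-saturated (Theorem 2.2). The same condition is necessary and sufficient for all games of [CDH], with controls restricted to compact convex sets, to have an equilibrium (Theorem 3.3).

The main work is the necessity. Take any bounded martingale on any extension of the filtration. We construct a system, and then a two-player linear-quadratic game, with coefficients on the *original* space, such that every solution reproduces that martingale in law, up to an affine normalization (Theorem 2.7 and Proposition 3.2). Equilibria can thus require any prescribed bounded martingale as a public signal. In particular, no countably generated signal fixed in advance restores existence for all games.

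Saturation of filtered spaces was introduced by Hoover and Keisler [HK], who showed that it suffices for solving a large class of stochastic equations. The closest necessity theorem I know is that of Keisler and Sun [KS], for static games with a continuum of players and no filtration. In discrete time, the need for public randomization goes back to [HRR]. For games described by quadratic BSDEs in a Brownian filtration, see the counterexample in [FR] and the existence theorem in [W]. I know of no earlier characterization of the filtrations on which backward-forward systems or differential games are always solvable.

The sufficiency proofs use the familiar compactness method for weak solutions [JM, AM, BER, CDL]. Ideas borrowed for the necessity are credited where they occur.

Section 2 treats the MF-BFSDE. Section 3 treats the game and ends with examples of nonexistence.

## 2. Mean-field backward-forward SDEs on a general filtration

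We write $d$ for the 2-Wasserstein distance. It satisfies $d(\mathbb P_\xi,\mathbb P_{\xi'})\le\|\xi-\xi'\|_2$, and $d^2$ is convex under mixtures. The coordinatewise projection onto $[0,1]$ is denoted by $\Pi$.

A *basis* is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfying the usual conditions, together with an $(\mathcal F_t)$-Brownian motion $W$ of finite dimension at least one. We put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and take martingales to be càdlàg.

An *extension* of $\Omega$ is a basis $\bar\Omega$ with a measure-preserving map $\pi:\bar\Omega\to\Omega$ such that $\pi^{-1}\mathcal F_t\subset\bar{\mathcal F}_t$, $\bar W=W\circ\pi$, and

$$
\bar{\mathbb E}_t[a\circ\pi]=(\mathbb E_t a)\circ\pi\qquad\text{for all }t\text{ and all }a\in L^\infty(\mathcal F).\tag{2.1}
$$

In other words, the added signal does not help to predict the original randomness. We omit $\pi$ from the notation. A basis is an extension of itself, and an extension of an extension is an extension.

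**Definition 2.1.** Let $\xi$ be an $\mathcal F_T$-measurable variable with values in $[0,1]$. Let $(\bar M_t)_{t\le T}$ be a bounded $\mathbb R^k$-valued martingale on an extension. A *copy of $\bar M$ over $\xi$* is a martingale $M$, on a possibly different extension, such that $(\xi,M)$ and $(\xi,\bar M)$ have the same law.

The basis is *martingale-saturated* if, for all $T,k,\xi$ and $\bar M$, a copy exists on $\Omega$ itself.

By Borel isomorphism, one variable $\xi$ can encode countably many variables with values in Polish spaces.

We make the following assumption on (1.1), where $X$ takes values in $\mathbb R^n$ and $Y$ in $\mathbb R^m$.

**(H)** The functions $f,\sigma,h$ are progressively measurable in $(t,\omega)$, and $g$ is $\mathcal F_T$-measurable in $\omega$. All four are bounded, and Lipschitz in their spatial and measure arguments uniformly in $(t,\omega)$.

**Theorem 2.2.**

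1. Under (H), the system (1.1) has a solution on some extension of $\Omega$.
2. All systems satisfying (H), in all dimensions and on all horizons, have a solution on $\Omega$ if and only if $\Omega$ is martingale-saturated.

We first check that such bases exist.

**Proposition 2.3.** Every basis has a martingale-saturated extension.

*Proof.* Let $\bar M$ be as in Definition 2.1. Let $\kappa(\omega,dy)$ be its conditional law given $\mathcal F$, on the Skorokhod space $\mathbb D$ with canonical filtration $(\mathcal D_t)$. For $s<t$ and $A\in\mathcal D_s$, (2.1) and the martingale property give

$$
\kappa(\cdot,A)\text{ is }\mathcal F_s\text{-measurable},\qquad \mathbb E_s\int_A(y_t-y_s)\,\kappa(\cdot,dy)=0.
$$

Both properties persist on any extension $\Omega'$. Equip $\Omega'\times\mathbb D$ with $\mathbb P'\otimes\kappa$ and the usual augmentation of $\mathcal F'_t\otimes\mathcal D_t$. The first property makes this an extension of $\Omega'$. The second makes $y$ a martingale, hence a copy of $\bar M$ over every $\xi$ defined on $\Omega$.

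These kernels form a set. Well-order it and adjoin the kernels one at a time; call this one round. Perform $\omega_1$ rounds, each for the basis built so far.

At limit stages, use versions of the kernels measurable for the uncompleted product $\sigma$-fields, and apply Kolmogorov's theorem for each $\omega\in\Omega$. Take the augmented join of the earlier filtrations. Property (2.1) persists by a monotone class argument and right continuity.

An $\mathcal F_T$-measurable $\xi$ on the final basis depends, almost surely, on countably many coordinates. It is therefore defined before some round, and by (2.1) it is $\mathcal F_T$-measurable at that stage. Any extension of the final basis also extends that stage, so the round supplies the required copy. ∎

**Remark 2.4.** Saturation in the sense of [HK] asks for copies that preserve all iterated conditional expectations, and so implies martingale saturation. I do not know whether the converse holds. Neither implication is used below.

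### 2.1. Existence on an extension and on a martingale-saturated basis

Let $B\subset\mathbb R^m$ be compact and convex. Let $\mathcal Y$ be the set of $B$-valued elements of $L^2([0,S];\mathbb R^m)$ with the weak topology. It is compact and metrizable. A *$t$-cylinder function* is a continuous function of finitely many integrals $\int_0^s y_r\,dr$ with $s\le t\wedge S$.

**Lemma 2.5.** Let $(Y^\iota)$ be a net of progressively measurable $B$-valued processes on $\Omega$. There are a subnet and a probability $\bar{\mathbb P}$ on $\Omega\times\mathcal Y$ such that

$$
\mathbb E\,\psi(\omega,Y^\iota)\to\bar{\mathbb E}\,\psi(\omega,y)\qquad\text{for every }\psi\in L^1(\mathbb P;C(\mathcal Y)).\tag{2.2}
$$

With the usual augmentation of $\mathcal F_t\otimes\sigma(t\text{-cylinder functions})$, this space is an extension of $\Omega$, and $y$ has a progressively measurable version.

*Proof.* The maps $\varphi\mapsto\varphi(Y^\iota)$ are positive unital linear maps from $C(\mathcal Y)$ to $L^\infty(\mathbb P)$. By the Banach–Alaoglu and Tychonoff theorems, a subnet converges pointwise in the weak-* topology. Since $C(\mathcal Y)$ is separable, the limit is given by a probability kernel, which defines $\bar{\mathbb P}$. This proves (2.2) for finite sums of products, and the general case follows by density.

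Let $a\in L^\infty(\mathcal F)$, $a'\in L^\infty(\mathcal F_t)$, and let $\varphi$ be a $t$-cylinder function. The identity $\mathbb E[(a-\mathbb E_ta)a'\varphi(Y^\iota)]=0$ passes to the limit. Together with right continuity of $\mathbb E_ta$, this gives (2.1). Finally, $y$ is almost everywhere the left derivative of the adapted process $\int_0^\cdot y$. ∎

A *finite filtration* $\mathcal G$ consists of a finite grid of $[0,T]$ and increasing finite $\sigma$-fields $\mathcal G_t\subset\mathcal F_t$ that are constant on each grid interval $[s_i,s_{i+1})$. Finite filtrations are directed by refinement.

We may assume $h=0$. Indeed, adjoin the bounded process $H_t=\int_0^th\,ds$ to $X$, replace $Y$ by $Y-H$, and truncate the new terminal function outside the range of $H_T$. Assumption (H) is preserved.

Let $B$ be a closed ball, centered at $0$ and of radius $R$, containing the range of $g$. An *input* is a progressively measurable $B$-valued process $Y$, on any extension, that is a martingale in its own filtration. For an input, solve the forward McKean–Vlasov equation in (1.1) and put

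$$\Phi(Y)=g(X_T,\mathbb P_{X_T}).$$

By Gronwall's lemma, $\Phi$ is Lipschitz for the $L^2$ norms. A solution of (1.1) amounts to a martingale $Y$ with $Y_T=\Phi(Y)$.

**Lemma 2.6.** For every $\varepsilon>0$, there are a finitely valued $\mathcal F_T$-measurable $\chi$ on $\Omega$, a grid of $[0,T]$, and a continuous function $\Gamma$ such that

$$
\big\|\Phi(Y)-\Gamma(\chi,V,\mathbb P_{(\chi,V)})\big\|_2\le\varepsilon\tag{2.3}
$$

for every input on every extension. Here $V=V(Y)$ is the vector of averages of $Y$ over the grid intervals.

*Proof.* We make three approximations, each uniform in the input and the extension.

(i) *The coefficients.* Since $\mathbb E\sup_t|X_t|^4\le C$, all laws $\mathbb P_{(X_t,Y_t)}$ lie in one $d$-compact set $\mathcal N$. By Arzelà–Ascoli, the functions with the bound and Lipschitz constant of (H) form a totally bounded set for the seminorm

$$
\|\varphi\|_*=\sup_{x\in\mathbb R^n,\ y\in B,\ \nu\in\mathcal N}\frac{|\varphi(x,y,\nu)|}{1+|x|}.
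$$

Thus $f$ and $\sigma$ can be approximated in $L^4(dt\otimes d\mathbb P;\|\cdot\|_*)$ by adapted step processes, on a dyadic grid of $[0,T]$, taking finitely many values in this set. Likewise, $g$ can be approximated by a finitely valued random function. By Gronwall's lemma, Cauchy–Schwarz and the fourth moment bound, the resulting change in $\Phi$ is uniformly small.

(ii) *Time.* Take a finer dyadic grid $t_i=i\tau$. Let $V_i$ be the average of $Y$ over $[t_{i-1},t_i]$, with $V_0=0$. Since $\mathbb E|Y_t-Y_s|^2=\mathbb E|Y_t|^2-\mathbb E|Y_s|^2$ for $s<t$,

$$
\sum_i\int_{t_i}^{t_{i+1}}\mathbb E|Y_t-V_i|^2\,dt\le3R^2\tau.
$$

The Euler scheme that uses $V_i$ on $[t_i,t_{i+1})$ therefore has $L^2$ error at most $C\sqrt\tau$.

(iii) *The noise.* With $\tau$ fixed, replace each Brownian increment by a finitely valued function of that increment, close to it in $L^2$. By induction over the steps, the resulting error is uniformly small.

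Let $\chi$ list the approximate coefficients and increments. By induction, each step of the scheme is a continuous function of $(\chi,V,\mathbb P_{(\chi,V)})$. ∎

*Proof of Theorem 2.2, part 1 and sufficiency in part 2.*

(i) *Existence on an extension.* For a finite filtration $\mathcal G$, the $B$-valued $\mathcal G$-martingales on $[0,T)$ form a compact convex set of finite dimension. Brouwer's theorem gives one, $Y^{\mathcal G}$, with

$$Y^{\mathcal G}_t=\mathbb E[\Phi(Y^{\mathcal G})\,|\,\mathcal G_t].$$

Set $Y_t^{\mathcal G}=\Phi(Y^{\mathcal G})$ on $[T,T+1]$. Apply Lemma 2.5 with $S=T+1$, and put $\eta=\int_T^{T+1}y$ and $\bar Y_t=\bar{\mathbb E}_t\eta$.

Let $t<t'\le T$, $A\in\mathcal F_t$, and let $\varphi$ be a $t$-cylinder function. For all sufficiently fine $\mathcal G$, the variable $1_A\varphi(Y^{\mathcal G})$ is $\mathcal G_t$-measurable. Hence, by (2.2),

$$
\bar{\mathbb E}\Big[1_A\varphi(y)\int_t^{t'}(y_s-\eta)\,ds\Big]=0.
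$$

By continuity in $t$, it follows that $\int_0^\cdot(y_s-\bar Y_s)\,ds$ is a martingale on $[0,T]$ for the augmented filtration. It is continuous and of finite variation, so $y=\bar Y$ almost everywhere there.

Inequality (2.3) for $Y^{\mathcal G}$ passes to the limit and gives

$$\|\eta-\Gamma(\chi,V(\bar Y),\bar{\mathbb P}_{(\chi,V(\bar Y))})\|_2\le\varepsilon.$$

Applying (2.3) to $\bar Y$ yields $\|\eta-\Phi(\bar Y)\|_2\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\bar Y$ gives a solution.

(ii) *Transfer to $\Omega$.* Let $\xi$ encode the variables $\chi$ for $\varepsilon=1,\frac12,\frac13,\dots$. If $\Omega$ is martingale-saturated, it carries a copy $Y$ of $\bar Y$ over $\xi$. The quantity $\|Y_T-\Gamma(\chi,V,\mathbb P_{(\chi,V)})\|_2$ is the same for $Y$ and $\bar Y$. Thus $\|Y_T-\Phi(Y)\|_2\le2\varepsilon$ for each of these $\varepsilon$, and $Y$ gives a solution on $\Omega$. ∎

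### 2.2. Prescribing the law of the solution

After an affine change of the martingale, the necessity in Theorem 2.2 follows from the next result.

**Theorem 2.7.** Let $\xi\in[0,1]$ be $\mathcal F_{T_0}$-measurable, and let $(\bar M_t)_{t\le T_0}$ be a $[0,1]^k$-valued martingale on an extension of $\Omega$. There is a system satisfying (H), with coefficients defined on $\Omega$, with $\sigma=h=0$ and horizon $T_0+3$, that has the following property. For every solution on every extension, $k$ specified coordinates of $Y$ form, on $[0,T_0]$, a copy of $\bar M$ over $\xi$.

The proof has three parts. We add coordinates to $\bar M$ so that one-time marginals determine its law. We approximate these marginals along a curve of random variables on $\Omega$. We then build a system that sends any candidate with incorrect marginals to a strictly better point of the curve.

Throughout, $S=T_0+2$, and $\bar M$ is kept constant after $T_0$.

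**A martingale that records the past.** Let $\bar I$ be any adapted $\mathbb R^k$-valued process on an extension, and put $\mathbb T=(\mathbb Q\cap[0,T_0])\cup\{T_0\}$. Let $(i_j,r_j,q_j)_{j\ge1}$ list each element of $\{1,\dots,k\}\times\mathbb T\times\mathbb Q$ infinitely often. Choose distinct times $t_j\in(r_j,r_j+1/j)$.

Extend the basis by independent fair signs $\epsilon_j$, with $\epsilon_j$ revealed at time $t_j$. Define

$$
\bar K_t=\sum_{j:\,t_j\le t}100^{-j}\,\epsilon_j\,1_{\{\bar I^{i_j}_{r_j}>q_j\}}\,(1,j)\ \in\mathbb R^2.\tag{2.4}
$$

This is a bounded martingale, constant from time $T_0+1$ on. It takes values in

$$
\mathcal K=\Big\{\sum_j100^{-j}\delta_j\,(1,j):\ \delta_j\in\{-1,0,1\}\Big\}.
$$

For $i\ge0$, the linear form $\ell_i(z)=z_2-iz_1$ equals $\sum_ja_{ij}\delta_j$ on $\mathcal K$, where $a_{ij}=100^{-j}(j-i)$. For $j\ne i$,

$$
\sum_{l>j}|a_{il}|\le|a_{ij}|\sum_{p\ge1}100^{-p}(1+p)<\frac{|a_{ij}|}{10}.
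$$

This has the following consequence.

**(S)** For fixed $i$ and $J$, different values of $(\delta_j)_{j\le J,\,j\ne i}$ place $\ell_i(z)$ in disjoint closed intervals.

Taking $i=0$ shows that the digits $\delta_j(z)$ are well-defined continuous functions on $\mathcal K$. Their absolute values are the indicators in (2.4). Hence, for $r\in\mathbb T$ and $t>r$, the variable $\bar I_r$ is a Borel function of $\bar K_t$.

Now take $\bar I=\bar M$ and $m=k+3$. Define

$$
\bar Y_t=\big(\mathbb E_t\xi,\ \bar M_t,\ \bar K_t+(\tfrac12,\tfrac12)\big)\in[0,1]^m,\qquad\mu_t=\bar{\mathbb P}_{\bar Y_t}.
$$

For a bounded $\mathbb R^m$-valued variable $\eta$ on any extension, put

$$
\Delta(\eta)=\int_0^S d(\mathbb P_{\mathbb E_t\eta},\mu_t)\,dt.
$$

The functional $\Delta$ is $S$-Lipschitz in $L^2$. By (2.1), its value does not change on passing to a further extension.

The first lemma uses the fact that a martingale cannot cross a point where the potentials of two marginals agree, as in martingale transport [BJ].

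**Lemma 2.8.** Let $\eta$ be a $[0,1]^m$-valued variable on an extension, with first coordinate $\xi$ and $\Delta(\eta)=0$. Write $\mathbb E_t\eta=(\mathbb E_t\xi,M_t,K_t+(\frac12,\frac12))$. Then $(M_t)_{t\le T_0}$ is a copy of $\bar M$ over $\xi$.

*Proof.* By right continuity, $\mathbb E_t\eta$ has law $\mu_t$ for every $t<S$. In particular, $K_t\in\mathcal K$ almost surely.

Fix $J$ and $t_J\le s<t<S$. Suppose that $(s,t]$ contains at most one of $t_1,\dots,t_{J-1}$. Call its index $i$, and set $i=0$ if there is none. The digits of $\bar K$ with indices $j\le J$, $j\ne i$, agree at times $s$ and $t$.

Let $c$ lie strictly between two consecutive intervals in (S). Then $\ell_i(\bar K_s)-c$ and $\ell_i(\bar K_t)-c$ have the same sign. The martingale property gives

$$\bar{\mathbb E}|\ell_i(\bar K_t)-c|=\bar{\mathbb E}|\ell_i(\bar K_s)-c|.$$

This equality involves only marginals, so it also holds for $K$. For the martingale $O=\ell_i(K)-c$, we obtain

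$$
\mathbb E\big[|O_t|-\operatorname{sgn}(O_s)O_t\big]=\mathbb E|O_t|-\mathbb E|O_s|=0.
$$

Thus the nonzero variables $O_s$ and $O_t$ have the same sign. Using one $c$ in each gap gives $\delta_J(K_s)=\delta_J(K_t)$ almost surely.

The $t_j$ are distinct, so subdivision extends this conclusion to all $t_J\le s<t<S$. For $t<t_J$, the marginal law gives $\delta_J(K_t)=0$. Therefore, for all $J$ and all $t<S$,

$$\delta_J(K_t)=1_{\{t_J\le t\}}\,\delta_J(K_{T_0+1})\quad\text{a.s.}$$

For all but countably many $t\in(0,S)$, we have $\bar M_t=\bar M_{t-}$ almost surely. At such times, $\bar M_t$ is a Borel function of $\bar K_t$. By equality of marginals, $M_t$ is the same function of $K_t$.

At these times, $M_t$ and $\bar M_t$ are therefore the same function of $K_{T_0+1}$ and $\bar K_{T_0+1}$, respectively. Moreover, $(\xi,K_{T_0+1})$ and $(\xi,\bar K_{T_0+1})$ have the same law, determined by $\mu_{T_0+1}$. Right continuity completes the proof. ∎

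Let $\mathcal E$ be the set of $\mathcal F_S$-measurable $[0,1]^m$-valued variables **on $\Omega$** whose first coordinate is $\xi$. The next lemma is related to the density of adapted processes among causal couplings [BL]. Here conditional expectations must converge as well.

**Lemma 2.9.** $\inf_{\mathcal E}\Delta=0$.

*Proof.* (i) *Finitely many independent signals suffice approximately.* Take a grid $0=s_0<\dots<s_L=T_0+1$ of mesh at most $\varepsilon$, and put $s_{L+1}=S$.

By (2.1), $(\bar Y_{s_0},\dots,\bar Y_{s_i})$ is conditionally independent of $\mathcal F$ given $\mathcal F_{s_i}$. The conditional law of $\bar Y_{s_i}$ given $\mathcal F$ and the preceding values is thus a kernel that is $\mathcal F_{s_i}$-measurable in $\omega$.

Realize these kernels successively with independent uniform variables $u_0,\dots,u_L$. On $\Omega\times[0,1]^{L+1}$, we obtain variables $v_i$, measurable for $\mathcal H_i=\mathcal F_{s_i}\otimes\sigma(u_0,\dots,u_i)$, such that $(\omega,(v_i))$ has the law of $(\omega,(\bar Y_{s_i}))$.

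By construction and Fubini's theorem, $\mathbb E[v_{i+1}|\mathcal H_i]$ is measurable for $\mathcal F_{s_i}\vee\sigma(v_0,\dots,v_i)$. By equality of laws and the martingale property of $\bar Y$, it equals $v_i$. Hence the martingale

$$\tilde Y_t=\mathbb E[v_L\,|\,\mathcal F_t\otimes\sigma(u_j:s_j\le t)]$$

satisfies $\tilde Y_{s_i}=v_i$. Both $\tilde Y$ and $\bar Y$ are constant after $s_L$. Orthogonality of their increments gives

$$
\int_0^Sd(\mathbb P_{\tilde Y_t},\mu_t)\,dt\le2\sqrt{Sm\varepsilon}.
$$

Approximate $v_L$ within $\varepsilon$ in $L^2$ by a finite sum

$$w(\omega,u)=\sum_la_l(\omega)\prod_j\varphi_{lj}(u_j),$$

with bounded $\mathcal F_{s_L}$-measurable $a_l$ and continuous $\varphi_{lj}$. Let $w_t$ be defined from $w$ as $\tilde Y_t$ was from $v_L$. Then $\|w_t-\tilde Y_t\|_2\le\varepsilon$.

(ii) *Short Brownian increments replace the signals.* With $F$ the standard normal distribution function, put

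$$U_j^\tau=F\big((W^1_{s_j+\tau}-W^1_{s_j})/\sqrt\tau\big).$$

For every random vector $a$ on $\Omega$,

$$
\mathbb P_{(a,U^\tau)}\to\mathbb P_a\otimes\mathrm{Leb}\qquad(\tau\downarrow0).\tag{2.5}
$$

When $a$ consists of finitely many values of $W$, this follows from the Gaussian covariances. The general case follows by conditioning on $W$ and $L^1$ approximation.

Fix $t\in(s_i,s_{i+1})$. The bounded variables

$$\psi_\tau=\prod_{j>i}\varphi_{lj}(U_j^\tau)-\prod_{j>i}\int_0^1\varphi_{lj}$$

tend weakly to zero. They are measurable for $\mathcal W=\sigma(W_s-W_t:s\ge t)$, which is independent of $\mathcal F_t$.

We claim that $\mathbb E_t[a_l\psi_\tau]\to0$ in $L^2$. Replace $a_l$ by $\mathbb E[a_l|\mathcal F_t\vee\mathcal W]$, and approximate this by sums of products $a'a''$, with $a'\in L^\infty(\mathcal F_t)$ and $a''\in L^\infty(\mathcal W)$. For each product, $\mathbb E_t[a'a''\psi_\tau]=a'\mathbb E[a''\psi_\tau]\to0$. This proves the claim.

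Put $\eta^\tau=w(\omega,U^\tau)$, which is $\mathcal F_S$-measurable for $\tau\le1$. For small $\tau$, the variables $U_j^\tau$ with $j\le i$ are $\mathcal F_t$-measurable. The claim therefore gives

$$\mathbb E_t\eta^\tau-w_t(\omega,U^\tau)\to0\quad\text{in }L^2.$$

By (2.5), the law of $\mathbb E_t\eta^\tau$ tends to that of $w_t$. Dominated convergence yields

$$\limsup_{\tau\downarrow0}\Delta(\eta^\tau)\le2\sqrt{Sm\varepsilon}+S\varepsilon.$$

Finally, project $\eta^\tau$ onto $\{\xi\}\times[0,1]^{m-1}$. By (2.5), the $L^2$ size of this change has limit at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

The next construction adapts Klee's idea of removing fixed points by moving along a ray [K].

**Lemma 2.10.** Let $c\ge1$. There are a deterministic function $\lambda:[0,\infty)\to[0,1]$ and an $\mathcal F_S$-measurable random function $z:[0,\infty)\to\mathbb R^m$ on $\Omega$ with the following properties.

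1. Both are $C^2$, with first and second derivatives bounded by a constant. Both vanish at $0$, together with their first derivatives. Also, $z(r)\in[0,\lambda(r)]^m$.
2. On any extension, let $\eta$ be bounded, and let $r$ be a number with $0\le r\le c\Delta(\eta)$. If

$$
\eta^1=\xi,\qquad\eta^j=(1-\lambda(r))\int_S^{S+1}\Pi(\mathbb E_t\eta^j)\,dt+z^j(r)\quad(2\le j\le m),\tag{2.6}
$$

then $r=0$.

*Proof.* (i) *A curve of approximations.* Choose $\eta_n\in\mathcal E$ with $c\Delta(\eta_n)<2^{-n-4}$, for $n\ge0$. Let $\vartheta$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. For $\theta\in[0,1]$ and $\gamma>0$, put

$$
\rho_\theta=\vartheta\Big(\frac{\theta(1+3\gamma)-\gamma-U_0^\tau}{\gamma}\Big),\qquad\eta_{n,\theta}=\rho_\theta\eta_n+(1-\rho_\theta)\eta_{n+1}\in\mathcal E.
$$

The weight $\rho_\theta$ is zero for $\theta$ near $0$ and one for $\theta$ near $1$. It is $\mathcal F_\tau$-measurable, and $\mathbb P(0<\rho_\theta<1)\le\gamma$.

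For $t\ge\tau$, the variable $\mathbb E_t\eta_{n,\theta}$ is a function of $(U_0^\tau,\mathbb E_t\eta_n,\mathbb E_t\eta_{n+1})$ that is Lipschitz uniformly in $\theta$. By (2.5) and convexity of $d^2$,

$$
\limsup_{\tau\downarrow0}\ \sup_\theta\Delta(\eta_{n,\theta})\le\Delta(\eta_n)+\Delta(\eta_{n+1})+S\sqrt{m\gamma}.
$$

For each $n$, choose $\gamma$ and then $\tau$ so that $c\sup_\theta\Delta(\eta_{n,\theta})<2^{-n-1}$.

Define $\zeta^r=\eta_{n,\,2^{n+1}r-1}$ for $r\in[2^{-n-1},2^{-n}]$, and $\zeta^r=\eta_0$ for $r\ge1$. This curve is smooth on $(0,\infty)$. Its derivatives have deterministic bounds away from $0$, and

$$c\Delta(\zeta^r)<r\qquad\text{for all }r>0.\tag{2.7}$$

(ii) *The functions $\lambda$ and $z$.* Put

$$\lambda(r)=\sum_{n\ge0}\lambda_n\vartheta(2^nr-1),\qquad z(r)=\lambda(r)\zeta^r,\qquad z(0)=0.$$

Choose $\lambda_n>0$ so small that the $n$th terms of both series have $C^2$ norm at most $2^{-n-1}$. Every term vanishes near $0$. Property 1 follows, and $\lambda(r)>0$ for $r>0$.

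(iii) *Proof of property 2.* Suppose $r>0$. Since $\zeta^r\in\mathcal E$, it also satisfies (2.6). Subtracting the two equations gives, in each coordinate $j\ge2$,

$$\mathbb E|\eta^j-(\zeta^r)^j|\le(1-\lambda(r))\,\mathbb E|\eta^j-(\zeta^r)^j|.$$

Hence $\eta=\zeta^r$. Then $r\le c\Delta(\zeta^r)<r$ by (2.7), a contradiction. ∎

*Proof of Theorem 2.7.* Use Lemma 2.10 with $c=1$, and let $T=S+1$. Take the forward state $(r,x)\in\mathbb R\times\mathbb R^m$, started at zero, with

$$
dr_t=1_{\{t<S\}}\big(1\wedge d(\mathbb P_{Y_t},\mu_t)\big)\,dt,\qquad dx_t=1_{\{t\ge S\}}\Pi(Y_t)\,dt.
$$

Set $h=0$, $g^1=\xi$, and

$$g^j(r,x)=(1-\lambda(|r|))\Pi(x^j)+z^j(|r|),\qquad j\ge2.$$

These coefficients satisfy (H), and $g$ takes values in $[0,1]^m$.

For any solution, $r_T$ is deterministic and $0\le r_T\le\Delta(Y_T)$. The pair $(Y_T,r_T)$ satisfies (2.6). Lemma 2.10 gives $r_T=0$, and hence $\Delta(Y_T)=0$. Lemma 2.8 provides the copy. This also completes the proof of Theorem 2.2. ∎

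## 3. Open-loop equilibria of the nonzero-sum mean-field game

There are finitely many players. Player $i$ chooses a progressively measurable control $u^i$ with values in a nonempty compact convex set $U^i\subset\mathbb R^{m_i}$. The state satisfies

$$
dX_t=\Big(A_tX_t+\sum_iC_t^iu_t^i+D_t\mathbb E X_t+\beta_t\Big)dt+\sum_l(\sigma_t^lX_t+\alpha_t^l)\,dW_t^l,\qquad X_0=x.\tag{3.1}
$$

The cost of player $i$ is

$$
\begin{aligned}
J_i(u)=\frac12\mathbb E\Big[&X_T^\top Q^iX_T+(\mathbb EX_T)^\top R^i\,\mathbb EX_T\\
&+\int_0^T\Big(X_t^\top\tilde Q_t^iX_t+(\mathbb EX_t)^\top\tilde R_t^i\,\mathbb EX_t+(u_t^i)^\top N_t^iu_t^i\Big)dt\Big].
\end{aligned}\tag{3.2}
$$

All coefficients are bounded, and all weights are symmetric and nonnegative. The processes are progressively measurable, $Q^i$ is $\mathcal F_T$-measurable, and $R^i,\tilde R^i$ are deterministic. This is the game of [CDH] with constrained controls, except that $N^i$ may be singular.

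A *Nash equilibrium point* (NEP) is a profile from which no player can lower her cost by a unilateral change of control. On an extension, both the controls and the deviations may use the extended filtration.

**Proposition 3.1.** Every game (3.1)–(3.2) has a NEP on some extension. If $\Omega$ is martingale-saturated, it has a NEP on $\Omega$.

*Proof.* Write $Cu=\sum_iC^iu^i$, and let $X^0$ be the solution of (3.1) for $u=0$. Let

$$d\Psi=A\Psi\,dt+\sum_l\sigma^l\Psi\,dW^l,\qquad\Psi_0=I.$$

The suprema of $|\Psi|$, $|\Psi^{-1}|$ and $|X^0|$ have all moments. On any extension,

$$
X_t=X_t^0+\Psi_t\int_0^t\Psi_s^{-1}(C_su_s+D_se_s)\,ds,\qquad e_t=\mathbb E[X_t-X_t^0].\tag{3.3}
$$

In particular, $e$ is the unique solution of a linear Volterra equation. Its kernel $\mathbb E[\Psi_t\Psi_s^{-1}D_s]$ is bounded. Its forcing term $\mathbb E[\Psi_t\int_0^t\Psi_s^{-1}C_su_s\,ds]$ is Lipschitz in $t$, uniformly in $u$.

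(i) *Existence on an extension.* Restrict the players to step controls adapted to a finite filtration $\mathcal G$. The strategy sets are then compact, convex and finite-dimensional. Each cost is continuous and convex in the player's own control. By Kakutani's theorem, this restricted game has a NEP $u^{\mathcal G}$. Lemma 2.5, with $B=\prod_iU^i$ and $S=T$, gives a limit $\bar u$ on an extension.

Whenever control profiles converge as in (2.2), the Volterra forcing terms converge uniformly, and so do the functions $e$. For fixed $e$ and $\omega$, formula (3.3) is continuous from $\mathcal Y$ to the uniform norm. It follows that the state terms in $J_i$ converge.

The control term is lower semicontinuous under this convergence, because

$$
\int_0^T(u^i)^\top N^iu^i\,dt=\sup_\varphi\int_0^T(2\varphi^\top N^iu^i-\varphi^\top N^i\varphi)\,dt,
$$

where $\varphi$ runs through a countable dense subset of $L^2$, and (2.2) applies to finite maxima.

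Consider deviations $v=\sum_kv_k(\omega,y)1_{[s_k,s_{k+1})}$ of the following form: on each atom of a finite $\mathcal F_{s_k}$-measurable partition, $v_k$ is a $U^i$-valued $s_k$-cylinder function. These are dense in $L^2$ among the controls of player $i$ on the extension. To see this, approximate by slightly delayed step processes, then by finite sums of products, and project onto $U^i$.

For sufficiently fine $\mathcal G$, the control $v(\omega,u^{\mathcal G})$ is allowed in the restricted game. Its control cost is a continuous function of $y=u^{\mathcal G}$. Consequently,

$$
J_i(\bar u)\le\liminf J_i(u^{\mathcal G})\le\lim J_i\big(v(\omega,u^{\mathcal G}),u^{\mathcal G,-i}\big)=J_i(v,\bar u^{-i}).
$$

Since $J_i$ is continuous in $L^2$, the profile $\bar u$ is a NEP.

(ii) *A first-order characterization.* For a profile $u$ on any extension, define

$$
\begin{aligned}
H_t^i&=\int_0^t\Psi_s^\top\big(\tilde Q_s^iX_s+\tilde R_s^i\mathbb EX_s+\phi_s^i\big)\,ds,\\
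\eta^i&=\Psi_T^\top(Q^iX_T+R^i\mathbb EX_T)+H_T^i,\\
P_t^i&=(\Psi_t^\top)^{-1}(\eta^i-H_t^i).
\end{aligned}
$$

Here $\phi^i$ is the unique bounded solution of $\phi_t^i=\mathbb E[D_t^\top P_t^i]$. This is a backward linear Volterra equation with bounded kernel.

Let $w$ be a variation of $u^i$, and let $\delta e$ be the resulting variation of $e$. By (3.3) and Fubini's theorem, the derivative of the state terms in $J_i$ is

$$
\mathbb E\int_0^T(C^iw+D\,\delta e)\cdot P^i\,dt-\int_0^T\delta e\cdot\phi^i\,dt=\mathbb E\int_0^TC^iw\cdot P^i\,dt.
$$

Put $\Xi_t^i=\mathbb E_t\eta^i$. By convexity, $u$ is a NEP if and only if, $dt\otimes d\mathbb P$-almost everywhere,

$$
\Big(N_t^iu_t^i+(C_t^i)^\top(\Psi_t^\top)^{-1}(\Xi_t^i-H_t^i)\Big)\cdot(v-u_t^i)\ge0\quad\text{for all }i\text{ and all }v\in U^i.\tag{3.4}
$$

(iii) *Transfer to $\Omega$.* Let $\bar\Xi$ be the vector of these martingales for $\bar u$. Conditional moment estimates for linear SDEs give

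$$|\bar\Xi_t^i|\le|\bar H_t^i|+C|\Psi_t|(1+|\bar X_t|).$$

By (3.3) and boundedness of the controls, $|\bar\Xi|\le\Lambda$ for a continuous adapted process $\Lambda$ defined on $\Omega$, with $\Lambda_0$ constant.

Put $\tau_j=T\wedge\inf\{t:\Lambda_t\ge\Lambda_0+j\}$ for $j\ge0$. Then $\tau_0=0$, and almost surely $\tau_j=T$ for large $j$. The process $\bar\Theta_t=\sum_{j\ge1}2^{-j}\bar\Xi_{t\wedge\tau_j}$ is a bounded martingale, and

$$
\bar\Xi_t=\bar\Theta_0+\sum_{j\ge1}2^{j-1}\big(\bar\Theta_{t\wedge\tau_j}-\bar\Theta_{t\wedge\tau_{j-1}}\big).\tag{3.5}
$$

Let $\bar K$ be the martingale (2.4) for $\bar I=\int_0^\cdot\bar u$ and $T_0=T$. Let $\xi$ encode the coefficients, the paths of $X^0$ and $\Psi$, and the times $\tau_j$. Take a copy $(\Theta,K)$ of $(\bar\Theta,\bar K)$ over $\xi$, on $\Omega$ and on the horizon $T+1$.

Decode $I_r$ from $K_t$, for $r\in\mathbb T$ and $t>r$. By equality of laws, the result is almost surely independent of the choice of $t$. It is therefore measurable for $\mathcal F_{r+}=\mathcal F_r$. Again by equality of laws, $I=\int_0^\cdot u$ for an admissible profile $u$.

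Define $\Xi$ from $\Theta$ by (3.5). Then $(\xi,u,\Xi)$ has the law of $(\xi,\bar u,\bar\Xi)$. The process $\Xi$ is a local martingale with square-integrable supremum, hence a martingale.

The functions $e$ and $\phi^i$ are the same for $u$ and $\bar u$. Thus the identities $\Xi_T^i=\eta^i$ and the inequalities (3.4) carry over. By (ii), $u$ is a NEP on $\Omega$. ∎

For the converse, we reproduce the mechanism of Theorem 2.7 using only linear dynamics and quadratic costs. The projection onto the control set supplies the nonlinearity, and different instants of time test different moments.

**Proposition 3.2.** Let $T_0,\xi,\bar M$ be as in Theorem 2.7. There is a two-player game (3.1)–(3.2), with coefficients defined on $\Omega$ and horizon $T_0+4$, in which

$$U^1=U^2=[0,1]^q,\qquad N^i=I,\qquad A=D=\sigma=\alpha=\tilde Q^i=R^i=0,$$

and the $Q^i$ are constant, with the following property. In every NEP on every extension, the two players use the same control. On $[0,T_0]$, $k$ specified coordinates of this control agree almost everywhere with a copy of $\bar M$ over $\xi$.

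By Proposition 3.1, this game does have a NEP on some extension.

*Proof.* Keep $S,m,\mu_t,\Delta$ from Section 2.2. Take $\lambda,z$ from Lemma 2.10 with $c=S$, and put $T=S+2$.

(i) *From a fixed-point equation to a game.* For a $[0,1]^q$-valued control $v$, consider a vector of registers

$$\mathsf X_t[v]=\mathsf X_0+\int_0^t(\mathsf C_sv_s+\mathsf b_s)\,ds\in\mathbb R^p,$$

with bounded progressively measurable coefficients. Let $\mathbb H=L^2(\mathcal F_T;\mathbb R^p)\times L^2([0,S])$. Given a bounded deterministic $p\times q$ matrix function $\mathsf B_t$ and a vector $\mathsf e\in\mathbb R^q$, define maps into $\mathbb H$ by

$$
G(v)=\big(\mathsf X_T[v],(\mathbb E\mathsf X_t^1[v])_{t\le S}\big),\qquad Lw=\Big(\int_0^T\mathsf B_tw_t\,dt,\ \Big(\mathbb E\int_0^t\mathsf e\cdot w_s\,ds\Big)_{t\le S}\Big).
$$

The adjoint of $L$, on the space of square-integrable progressively measurable processes, satisfies

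$$
(L^*G(v))_t=\mathsf B_t^\top\mathbb E_t\mathsf X_T[v]+\mathsf e\,a(t),\qquad a(t)=\int_{t\wedge S}^S\mathbb E\mathsf X_s^1[v]\,ds.
$$

Let $c_G$ be a Lipschitz constant of $G$ valid on all extensions, and fix $\kappa>c_G^2/8$. Following the symmetry of the example of [E] used in [CDH], give the two players the costs

$$
J_1(u,v)=\tfrac12\|u\|^2+\tfrac1{2\kappa}\|\kappa L(u-v)-G(v)\|_{\mathbb H}^2,\qquad J_2(u,v)=J_1(v,u),
$$

where $\|u\|^2=\mathbb E\int_0^T|u_t|^2dt$. This game has the stated form, with state

$$\Big(\mathsf X[u],\ \mathsf X[v],\ \int_0^\cdot\mathsf B(u-v)\,dt,\ \int_0^\cdot\mathsf e\cdot(u-v)\,dt\Big).$$

At a NEP, put $w=u-v$. The first-order conditions are

$$u=\Pi\big(L^*(G(v)-\kappa Lw)\big),\qquad v=\Pi\big(L^*(G(u)+\kappa Lw)\big).$$

Since $|\Pi y-\Pi y'|^2\le(\Pi y-\Pi y')\cdot(y-y')$,

$$
\|w\|^2\le c_G\|Lw\|\,\|w\|-2\kappa\|Lw\|^2\le\frac{c_G^2}{8\kappa}\|w\|^2.
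$$

Thus $u=v$, and

$$v_t=\Pi\big(\mathsf B_t^\top\mathbb E_t\mathsf X_T[v]+\mathsf e\,a(t)\big).\tag{3.6}$$

(ii) *Choice of registers.* One register is the constant $1$, and all others start at zero. We may then prescribe each coordinate of (3.6) as $\Pi$ of an affine function of $\mathbb E_t\mathsf X_T$, plus a constant multiple of $a(t)$.

Choose a Borel map $t\mapsto(\theta_t,b_t)$ from $[0,S]$ into a countable dense subset of

$$\{(\theta,b)\in\mathbb R^m\times\mathbb R:\ |\theta|_1\le\tfrac12,\ |b|\le\tfrac12\}.$$

We require each value to be taken on a set of positive measure in every subinterval. Such a map is obtained from countably many disjoint nowhere dense compact sets of positive measure.

Below, $\eta$ is a fixed linear function of $\mathsf X_T$, specified in item 6, and $Y_t=\mathbb E_t\eta$. Each register is frozen outside its stated interval, and its name without a time index denotes its final value.

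1. On $[0,S]$, use $v_t^0=\Pi(\theta_t\cdot Y_t+b_t)$ and
$$d\mathsf X_t^1=\Big(v_t^0-\int\Pi(\theta_t\cdot y+b_t)\,\mu_t(dy)\Big)dt.$$

2. On $[0,S]$, use $v_t^\pm=\Pi(\pm a(t))$ and $dr_t=S^{-1}(v_t^++v_t^-)\,dt$. The final value is the deterministic number
$$r=\frac1S\int_0^S(1\wedge|a(t)|)\,dt\in[0,1].$$

3. At all times, use $m$ coordinates $v_t^Y=\Pi(Y_t)$. On $[S,S+1]$, set $dx_t=v_t^Y\,dt$. Another register has drift $\xi$ on this interval, so its final value is $\xi$.

4. On $[S,S+1]$, use $v_t^1=\Pi(\mathbb E_tr-(t-S))$, and registers with drifts $\lambda''(t-S)v_t^1$ and $z''(t-S)v_t^1$. These coefficients are bounded and adapted. For $\varphi\in C^2$ with $\varphi(0)=\varphi'(0)=0$, Taylor's formula gives
$$\varphi(y)=\int_0^1\Pi(y-s)\varphi''(s)\,ds,\qquad0\le y\le1.\tag{3.7}$$
The final values of these registers are therefore $\lambda(r)$ and $z(r)$.

5. On $[S+1,S+2]$, use (3.7) in the same way with $\varphi(y)=y^2$. Apply it to $\lambda(r)$, $x^j$ and $(\lambda(r)+x^j)/2$, with one control coordinate for each. These are linear functions of $\mathsf X_T$, lie in $[0,1]$, and are $\mathcal F_{S+1}$-measurable. They thus equal their conditional expectations on this interval. By polarization, each product $\lambda(r)x^j$ is a linear combination of final register values.

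6. Let $\eta$ be the resulting linear function of $\mathsf X_T$ with
$$\eta^1=\xi,\qquad\eta^j=x^j-\lambda(r)x^j+z^j(r)\quad(j\ge2).$$

These prescriptions determine $\mathsf C,\mathsf b,\mathsf B,\mathsf e$ independently of the control and of the extension.

(iii) *Identification of the solutions.* For any solution of (3.6), $\eta$ takes values in $[0,1]^m$ and satisfies (2.6). The function $y\mapsto\Pi(\theta_t\cdot y+b_t)$ is 1-Lipschitz, so $|\mathbb E\mathsf X_t^1|\le\Delta(\eta)$. Hence $r\le S\Delta(\eta)$, and Lemma 2.10 gives $r=0$.

It follows that $a\equiv0$ and $\mathbb E\mathsf X^1\equiv0$. Thus, for almost every $t<S$,

$$\mathbb E\,\Pi(\theta_t\cdot Y_t+b_t)=\int\Pi(\theta_t\cdot y+b_t)\,\mu_t(dy).$$

On the parameter set, $\Pi(\theta\cdot y+b)=(\theta\cdot y+b)^+$ for $y\in[0,1]^m$. By the choice of $(\theta_t,b_t)$, right continuity in $t$ and density,

$$\mathbb E(\theta\cdot Y_t+b)^+=\int(\theta\cdot y+b)^+\mu_t(dy)$$

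for all $t<S$, $|\theta|_1\le\frac12$ and $|b|\le\frac12$.

Since $|\theta\cdot y|\le\frac12$ on the cube, these expectations determine the law of $\theta\cdot Y_t$. The Cramér–Wold theorem gives $\mathbb P_{Y_t}=\mu_t$. Hence $\Delta(\eta)=0$. As $v^Y=Y$, Lemma 2.8 completes the proof. ∎

Propositions 3.1 and 3.2, together with Theorem 2.2, give the main result.

**Theorem 3.3.** For any basis, the following are equivalent.

1. The basis is martingale-saturated.
2. Every system (1.1) satisfying (H) has a solution, in every dimension and on every horizon.
3. Every game (3.1)–(3.2), with bounded coefficients, nonnegative weights and compact convex control sets, has an open-loop NEP, in every dimension and on every horizon.
4. Every two-player game of the special form in Proposition 3.2 has an open-loop NEP.

**Remark 3.4.** Compactness of the control sets cannot simply be dropped. The counterexample of [CDH] uses only the equations for the means, so it applies on every basis. The necessity proofs above use random coefficients, and they do not characterize the bases suitable for deterministic coefficients alone. No uniqueness is asserted in Theorem 3.3.

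**Example 3.5 (No countably generated signal restores existence).** Fix $t>0$, and adjoin an independent fair sign $\epsilon$ at time $t$. Let $\mathfrak G_t$ be the game of Proposition 3.2 for

$$T_0=t,\qquad\xi=0,\qquad\bar M_s=\tfrac12+\tfrac12\epsilon\,1_{\{s\ge t\}}.$$

A NEP of $\mathfrak G_t$ on an extension produces an $\bar{\mathcal F}_t$-measurable sign $\epsilon_t$ with $\bar{\mathbb E}_s\epsilon_t=0$ for all $s<t$. Thus $\mathfrak G_t$ has no NEP when $\bar{\mathcal F}_t=\bar{\mathcal F}_{t-}$. This includes Brownian and Lévy filtrations, even after enlargement by an arbitrary independent initial signal.

The signs $\epsilon_t$ for different $t$ are orthonormal. On any extension whose $\sigma$-field is countably generated up to null sets, all but countably many of the games $\mathfrak G_t$ therefore have no NEP. By Theorem 2.7, the same conclusions hold for bounded Lipschitz systems (1.1).
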